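# ON A SHARP TWO-SIDED MULTIDIRECTIONAL MEAN VALUE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a two-sided form of the Clarke–Ledyaev mean value inequality between a point and a bounded convex set. It holds for lower semicontinuous functions without upward jumps in the given directions, in particular for continuous functions. The subdifferential needs only a fuzzy minimization rule, so the Fréchet subdifferential on every Asplund space is covered. We determine all closed sets to which the position of the intermediate point and its value can always be confined with arbitrary accuracy. One special case halves the interval of values in Khlopin's two-sided unidirectional inequality. For a locally Lipschitz function on an Asplund space, the value can be placed exactly in any measurable set of intermediate levels whose measure exceeds the prescribed nonnegative slope. As an application, we obtain a weak$^*$ estimate for the Fréchet subdifferential of an upper limit of continuous functions on an Asplund space.

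**Keywords:** Asplund space, Fréchet subdifferential, Multidirectional mean value inequality, Two-sided localization, Upper limit of continuous functions.

## 1. Introduction

Our starting point is the following theorem of Khlopin.

**Proposition 1** [10, Theorem 1]. *Let $f$ be a continuous real function on a Fréchet smooth Banach space $\mathbb X$ with closed unit ball $B$. If $s<f(v)-f(u)$ and $\varepsilon>0$, then some $z\in[u;v]+\varepsilon B$ and $\zeta\in\hat\partial f(z)$ satisfy*

$$s<\zeta(v-u)\quad\text{and}\quad |f(z)-f(u)|\le |s|+\varepsilon. \tag{1.1}$$

Unidirectional inequalities of this kind go back to Zagrodny [18]. Ledyaev and Treiman [12, Theorems 2.1 and 2.2] obtained the bound $f(z)<f(u)+\max(0,s)+\varepsilon$ at one point and, for continuous $f$, the bound $f(z)>f(v)-\max(0,s)-\varepsilon$ at another. Proposition 1 bounds a single value from both sides.

In the multidirectional inequality of Clarke and Ledyaev [4], the point $v$ is replaced by a convex set $V$, and one subgradient serves all $v\in V$. It has been developed in [1, 7, 11, 13], among other works. A recent version is due to Hamamdjiev, Ivanov, and Zlateva [8, Theorem 1.3]. For a lower semicontinuous $f$, a closed bounded convex $V$, and an axiomatic class of subdifferentials, it gives

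$$s<\inf_{v\in V}\zeta(v-u) \tag{1.2}$$

together with the upper bound $f(z)<f(u)+\max(0,s)+\varepsilon$. As observed in [10], the multidirectional inequality has been one-sided.

We prove a two-sided multidirectional inequality and find out how far the value can be localized. In the following summary, $\mathbb X$ is an Asplund space, $f$ is continuous, $V$ is bounded and convex, and $\zeta\in\hat\partial f(z)$. Further, $a=f(u)$, the real number $b$ does not exceed the limit of the infima of $f$ over $V+\eta B$ as $\eta\downarrow0$, and $s<b-a$.

* Let $\gamma:[0;1]\to\mathbb R$ be any function such that $a\le\gamma(0)$, $\gamma(1)\le b$, and $\gamma(t)-st$ is nondecreasing. Then, for some $t$, inequality (1.2) holds with $z$ arbitrarily close to $u+t(V-u)$ and $f(z)$ arbitrarily close to $\gamma(t)$ (Theorem 1). The choice $\gamma(t)=a+st$ already gives (1.1) with an interval of half the length.
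* Every closed set of pairs (position, value) that is a valid localization for all $f$ contains the graph of such a $\gamma$ (Theorem 2). For example, if $s>0$, then $f(z)$ can always be brought arbitrarily close to a closed set $W$ if and only if $W\cap[a;b]$ has measure at least $s$.
* If $s\ge0$ and $W\subset(a;b)$ has measure greater than $s$, then one can achieve the exact inclusion $f(z)\in W$, provided that $W$ is open or $f$ is locally Lipschitz (Theorem 3).

Asplund spaces form a strictly larger class than Fréchet smooth spaces [9], and for the Fréchet subdifferential no larger class is possible. Theorem 1 also covers other subdifferentials on arbitrary Banach spaces, and it relaxes continuity to a one-sided directional condition.

Two tools in the proof of Theorem 1 come from earlier work. The first is to add a time variable and take a maximal point, as in [1] and [8]. The proof of [8, Theorem 1.1] already places this point on or below a chord. The second is a Subbotin-type passage from directional growth to a subgradient [16, 4, 8], for which we use the auxiliary function of [7]. Theorem 3 also uses a lemma of Zahorski [19]. To our knowledge, the two-sided multidirectional localization, its converse, and the exact inclusion are new.

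Section 2 fixes the assumptions. Section 3 proves the inequality, and Section 4 describes the possible localizations. Section 5 treats upper limits of continuous functions.

## 2. Definitions and notation

Let $\mathbb X$ be a real Banach space with closed unit ball $B$. Lebesgue measure on $\mathbb R$ is denoted by $\operatorname{mes}$. For an extended-real-valued function $f$ on $\mathbb X$ and a nonempty set $A\subset\mathbb X$, put

$$\underline f(A)\triangleq\sup_{\eta>0}\ \inf_{x\in A+\eta B}f(x)\in[-\infty;+\infty].$$

If $f$ is lower semicontinuous, then $\underline f(\{v\})=f(v)$.

The Fréchet subdifferential $\hat\partial f(z)$ at a point with finite $f(z)$ consists of all $\zeta\in\mathbb X^*$ such that $f(x)\ge f(z)+\zeta(x-z)-o(\|x-z\|)$ as $x\to z$. It is empty at other points. More generally, we allow any rule $\partial$ that assigns sets $\partial f(z)\subset\mathbb X^*$ to lower semicontinuous functions $f:\mathbb X\to\mathbb R\cup\{+\infty\}$ and obeys the following fuzzy minimization rule.

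**(F)** Suppose that $g:\mathbb X\to\mathbb R$ is convex and Lipschitz and that $f+g$ has a finite local minimum at $x$. Then, for every $\delta>0$, there are $z,z'\in x+\delta B$, $\zeta\in\partial f(z)$, and a subgradient $\xi$ of the convex function $g$ at $z'$ such that $|f(z)-f(x)|<\delta$ and $\|\zeta+\xi\|<\delta$.

The Fréchet subdifferential satisfies (F) on every Asplund space ([6]; see [14, Theorem 2.33]). The Clarke subdifferential and Ioffe's $G$-subdifferential satisfy (F) on every Banach space (see [7, Sect. 2]).

We use Ekeland's principle [5] in the following form. Let $\Phi$ be lower semicontinuous and bounded below on a complete metric space $(S,d)$, let $\Phi(p_0)$ be finite, and let $\varkappa>0$. Then some $\bar p\in S$ satisfies $\Phi(\bar p)\le\Phi(p_0)$ and minimizes $\Phi+\varkappa d(\cdot,\bar p)$.

For a point $u$ and a nonempty bounded convex set $V\subset\mathbb X$, write

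$$C\triangleq V-u,\qquad R\triangleq\sup_{w\in C}\|w\|,\qquad V_t\triangleq u+tC,\qquad [u;V]\triangleq\bigcup_{t\in[0;1]}V_t .$$

For $t,t'\ge0$, we have

$$tC+t'C=(t+t')C\quad\text{and}\quad V_{t'}\subset V_t+R|t-t'|B. \tag{2.1}$$

We say that $f$ has *no upward jumps along* $C$ if

$$\liminf_{h\downarrow0}\ \inf_{w\in C+\eta B}f(x+hw)\le f(x)\quad\text{for all }x\in\mathbb X,\ \eta>0. \tag{2.2}$$

For this, it is enough that for each $x$ the function $h\mapsto f(x+hw)$ be right-continuous at $0$ for at least one $w\in C$.

Let $a$ and $b$ be real numbers. The data $(\mathbb X,\partial,u,V,f)$ are called *$(a,b)$-admissible* if

* $\partial$ satisfies (F), and $V$ is nonempty, bounded, and convex;
* $f:\mathbb X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and satisfies (2.2);
* $f(u)\le a$ and $b\le\underline f(V)$.

Let $s<b-a$. Denote by $M_s$ the set of all $(t,y)\in[0;1]\times\mathbb R$ with the following property: for every $\varepsilon>0$, there are $z$ and $\zeta\in\partial f(z)$ such that

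$$z\in V_t+\varepsilon B,\qquad |f(z)-y|<\varepsilon,\qquad s<\inf_{v\in V}\zeta(v-u). \tag{2.3}$$

By (2.1), the set $M_s$ is closed.

Finally, an *$(a,b,s)$-profile*, or simply a *profile*, is a function $\gamma:[0;1]\to\mathbb R$ such that $a\le\gamma(0)$, $\gamma(1)\le b$, and $t\mapsto\gamma(t)-st$ is nondecreasing. A profile need not be continuous.

## 3. Two-sided multidirectional mean value inequality

**Theorem 1.** *Let the data be $(a,b)$-admissible, and let $s<b-a$.*

(a) *There is a nondecreasing function $\tau:[a;b-s]\to[0;1]$ such that*
$$\big(\tau(c),\,c+s\tau(c)\big)\in M_s\quad\text{for all } c\in[a;b-s].$$

(b) *For every profile $\gamma$, there is $t\in[0;1]$ such that, for every $\varepsilon>0$, some $z\in V_t+\varepsilon B$ and $\zeta\in\partial f(z)$ satisfy*

$$s<\inf_{v\in V}\zeta(v-u)\quad\text{and}\quad|f(z)-\gamma(t)|<\varepsilon. \tag{3.1}$$

The choice $a=f(u)$ and $\gamma(t)=a+st$ gives the following statement.

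**Corollary 1.** *Let $f$ be a continuous real function on an Asplund space, let $V$ be a nonempty bounded convex set, and let $s<\underline f(V)-f(u)$. Then, for every $\varepsilon>0$, some $z\in[u;V]+\varepsilon B$ and $\zeta\in\hat\partial f(z)$ satisfy (1.2) and*

$$\min(0,s)-\varepsilon<f(z)-f(u)<\max(0,s)+\varepsilon .$$

For $V=\{v\}$, this contains Proposition 1. The lower bound of [12] quoted in the introduction corresponds to the profile $\gamma(t)=f(v)-s(1-t)$.

We prove Theorem 1 with the help of two lemmas. In both, the data are admissible, and we write

$$m(t)\triangleq\underline f(V_t).$$

**Lemma 1.** *Let $0\le t_0<t_1\le1$, and let $\ell$ be an affine function with slope $\sigma$ such that $m(t_0)<\ell(t_0)$ and $m(t_1)>\ell(t_1)$. Then, for every sufficiently small $\eta>0$, there are $\bar t\in[t_0;t_1)$ and $\bar x\in V_{\bar t}+3\eta B$ such that $f(\bar x)=\ell(\bar t)$ and*

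$$f(\bar x+hw)>f(\bar x)+\sigma h\quad\text{for all }h\in(0;t_1-\bar t\,],\ w\in C+\eta B .$$

P r o o f. Let $\eta$ be so small that $f>\ell(t_1)$ on $V_{t_1}+3\eta B$. Since $m(t_0)<\ell(t_0)$, there is $x_0\in V_{t_0}+\eta B$ with $f(x_0)<\ell(t_0)$. The set $D\triangleq\operatorname{cl}(C+\eta B)$ is closed, bounded, convex, and contained in $C+2\eta B$. Hence

$$S\triangleq\{(x,t)\in\mathbb X\times[t_0;t_1]\mid x-x_0\in(t-t_0)D,\ f(x)\le\ell(t)\}$$

is closed, and it contains $(x_0,t_0)$. Take $\varkappa>0$ with $\varkappa(R+\eta+1)<1$. Ekeland's principle for the function $(x,t)\mapsto-t$ gives $(\bar x,\bar t)\in S$ such that

$$t-\bar t\le\varkappa\big(\|x-\bar x\|+|t-\bar t|\big)\quad\text{for all }(x,t)\in S. \tag{3.2}$$

By (2.1), we have $\bar x\in V_{\bar t}+3\eta B$. Since $f(\bar x)\le\ell(\bar t)$, the choice of $\eta$ excludes $\bar t=t_1$.

Let $h\in(0;t_1-\bar t\,]$ and $w\in C+\eta B$. The pair $(\bar x+hw,\bar t+h)$ violates the inequality in (3.2), so it is not in $S$. On the other hand, $\bar x+hw-x_0\in(\bar t+h-t_0)D$ by convexity. Therefore

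$$f(\bar x+hw)>\ell(\bar t+h)=\ell(\bar t)+\sigma h .$$

Together with (2.2), this yields $f(\bar x)\ge\ell(\bar t)$. Thus $f(\bar x)=\ell(\bar t)$, and the lemma follows. □

The next lemma is a version of a known result; compare [8, Proposition 3.3]. We include a proof that uses no property of $\partial$ other than (F).

**Lemma 2.** *Let $f(\bar x)$ be finite. Suppose that, for some $\sigma\in\mathbb R$ and positive $\eta$ and $h_0$,*

$$f(\bar x+hw)\ge f(\bar x)+\sigma h\quad\text{for all }h\in(0;h_0],\ w\in C+\eta B. \tag{3.3}$$

*Then, for all $s<\sigma$ and $\varepsilon>0$, there are $z\in\bar x+\varepsilon B$ and $\zeta\in\partial f(z)$ such that $|f(z)-f(\bar x)|<\varepsilon$ and $\inf_{w\in C}\zeta w>s$.*

P r o o f. Fix $\sigma'\in(s;\sigma)$ and $\varkappa>0$ with $\sigma'-2\varkappa R>s$. Choose $r\in(0;\varepsilon)$ such that $f>f(\bar x)-\varepsilon/2$ on $\bar x+rB$. Choose $h\in(0;h_0]$ with $h(R+\eta)<r$ and $|\sigma'|h<\varepsilon/2$. Put $\delta\triangleq(\sigma-\sigma')h/2$, and take $N$ with $Nh\eta/2>\varepsilon+\delta$. Define

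$$g(x)\triangleq\inf\big\{N\|x-\bar x-tw\|-\sigma't\ \big|\ t\in[0;h],\ w\in C\big\}.$$

This function is $N$-Lipschitz. It is convex because the pairs $(tw,t)$ form a convex set. Moreover, $g>-\varepsilon/2$ and $g(\bar x)\le0$.

Apply Ekeland's principle to $f+g$ on $\bar x+rB$. We obtain a point $x_1$ of this ball that minimizes $f+g_1$ on it, where $g_1\triangleq g+\varkappa\|\cdot-x_1\|$, and satisfies

$$f(x_1)+g(x_1)\le f(\bar x). \tag{3.4}$$

In particular, $|f(x_1)-f(\bar x)|<\varepsilon/2$.

Let $\|x-x_1\|<\delta/(4N)$, and let $(t,w)\in[0;h]\times C$ be any pair with

$$N\|x-\bar x-tw\|-\sigma't<g(x)+\delta/2. \tag{3.5}$$

We claim that

$$\|x_1-\bar x-tw\|<h\eta/2\quad\text{and}\quad t<h/2. \tag{3.6}$$

Indeed, the Lipschitz property and (3.4) give

$$N\|x_1-\bar x-tw\|-\sigma't<g(x_1)+\delta\le f(\bar x)-f(x_1)+\delta. \tag{3.7}$$

Hence $N\|x_1-\bar x-tw\|<\varepsilon+\delta$, which proves the first inequality in (3.6). If $t\ge h/2$, that inequality implies $x_1\in\bar x+t(C+\eta B)$. Then (3.3) and (3.7) give $(\sigma-\sigma')t<\delta$, that is, $t<h/2$. This contradiction proves (3.6).

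Taking $x=x_1$, we obtain from (3.6) that $\|x_1-\bar x\|<r/2$. So $x_1$ is a local minimum point of $f+g_1$ in $\mathbb X$.

Next, let $\|x-x_1\|<\delta/(4N)$ and $w'\in C$. For every pair satisfying (3.5), we have $tw+hw'/2\in(t+h/2)C$ and $t+h/2<h$. Thus

$$g(x+hw'/2)\le N\|x-\bar x-tw\|-\sigma't-\sigma'h/2 .$$

The infimum over these pairs gives $g(x+hw'/2)\le g(x)-\sigma'h/2$. Consequently, every subgradient $\xi$ of the convex function $g_1$ at $x$ satisfies

$$\xi w'\le-\sigma'+\varkappa R\quad\text{for all }w'\in C. \tag{3.8}$$

Apply (F) to $f+g_1$ at $x_1$ with an accuracy smaller than $\min(\varkappa,\delta/(4N),\varepsilon/2)$. The resulting $z$ and $\zeta\in\partial f(z)$ satisfy $\|z-\bar x\|<\varepsilon$ and $|f(z)-f(\bar x)|<\varepsilon$. By (3.8), also $\inf_{w'\in C}\zeta w'\ge\sigma'-2\varkappa R>s$. □

P r o o f of Theorem 1. **Construction of $\tau$.** The function $m$ is lower semicontinuous on $[0;1]$. Indeed, if $m(t)>y$, then the infimum of $f$ over $V_t+2\eta B$ exceeds $y$ for some $\eta>0$. By (2.1), this set contains $V_{t'}+\eta B$ for all $t'$ near $t$, so $m(t')>y$.

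We have $m(0)\le a$ and $m(1)\ge b$. Therefore, for $c\in[a;b-s)$, the number

$$\tau(c)\triangleq\max\{t\in[0;1]\mid m(t)\le c+st\}$$

is well defined and less than $1$. It is nondecreasing in $c$. Put $\tau(b-s)\triangleq\lim_{c\uparrow b-s}\tau(c)$.

**Proof of (a).** Since $M_s$ is closed, we may assume that $c<b-s$. Fix $\varepsilon>0$ and put $t_0\triangleq\tau(c)$. Choose $t_1\in(t_0;1]$ with $(R+|s|)(t_1-t_0)<\varepsilon/3$. By the maximality of $t_0$, there is $\delta\in(0;\varepsilon/6)$ with $m(t_1)>c+st_1+2\delta$. Let $\ell$ be the affine function with

$$\ell(t_0)=c+st_0+\delta,\qquad \ell(t_1)=c+st_1+2\delta .$$

Its slope $\sigma$ is greater than $s$, and it satisfies the assumptions of Lemma 1. That lemma, used with $\eta<\varepsilon/9$, gives a point $\bar x$ that satisfies (3.3) and

$$\bar x\in V_{t_0}+(2\varepsilon/3)B,\qquad |f(\bar x)-c-st_0|\le|s|(t_1-t_0)+2\delta<2\varepsilon/3 .$$

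Lemma 2, with $\varepsilon/3$ in place of $\varepsilon$, now provides $z$ and $\zeta$ satisfying (2.3) for $(t,y)=(t_0,c+st_0)$. As $\varepsilon$ was arbitrary, this pair belongs to $M_s$.

**Proof of (b).** The function $t\mapsto\gamma(t)-st$ is nondecreasing and takes values in $[a;b-s]$. Hence $T(t)\triangleq\tau(\gamma(t)-st)$ is a nondecreasing map of $[0;1]$ into itself. By the Knaster–Tarski theorem, it has a fixed point, namely $t=\sup\{t'\mid t'\le T(t')\}$. For $c\triangleq\gamma(t)-st$, part (a) gives

$$(t,\gamma(t))=\big(\tau(c),c+s\tau(c)\big)\in M_s .$$

This is assertion (b). □

**Remark 1.** Condition (2.2) cannot be omitted. Let $f=0$ on $(-\infty;1/2]$ and $f=1$ on $(1/2;\infty)$, and take $u=0$, $V=\{1\}$, $a=s=0$, and $b=1$. Then (3.1) fails for $\gamma\equiv1/2$ and $\varepsilon\le1/2$. Compare [10, Remark 1].

**Remark 2.** Corollary 1 fails in every non-Asplund space. Such a space has an equivalent norm $p$ that is nowhere Fréchet differentiable [15, Ch. 2]. A continuous concave function is Fréchet differentiable wherever it has a Fréchet subgradient, so $\hat\partial(-p)$ is empty everywhere. For the one-sided inequality, the corresponding characterization is known [17].

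**Remark 3.** The boundedness of $V$ cannot be omitted either. For unbounded sets and functions bounded below, the one-sided inequality survives in the weaker form $s<\zeta(v-u)+\varepsilon\|v-u\|$, $v\in V$ (see [2, Sect. 3.6]). Even this form has no two-sided version. In the Euclidean plane, take

$$f(x_1,x_2)=\max(x_1e^{x_2},-4),\qquad u=(-2,0),\qquad V=\{1\}\times\mathbb R,\qquad s=1 .$$

Here $f(u)=-2$ and $\underline f(V)=0$. Let $\varepsilon<1/2$ and $\zeta=(\zeta_1,\zeta_2)\in\hat\partial f(z)$. The weaker inequality forces $|\zeta_2|\le\varepsilon$. But if $|f(z)-f(u)|\le1+\varepsilon$, then $f$ is smooth near $z$ and $\zeta_2=f(z)<-1/2$.

## 4. Possible localizations of the intermediate value

We first show that Theorem 1(b) accounts for every valid closed localization, even if one considers only smooth functions of one variable.

**Theorem 2.** *Let $s<b-a$, and let $\Gamma\subset[0;1]\times\mathbb R$ be closed. The following statements are equivalent:*

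(i) *$\Gamma\cap M_s\ne\varnothing$ for all $(a,b)$-admissible data;*

(ii) *$\Gamma\cap M_s\ne\varnothing$ for $\mathbb X=\mathbb R$, $\partial=\hat\partial$, $u=0$, $V=\{1\}$, and every $f\in C^\infty(\mathbb R)$ with $f(0)=a$ and $f(1)=b$;*

(iii) *$\Gamma$ contains the graph of an $(a,b,s)$-profile.*

P r o o f. Theorem 1(b) shows that (iii) implies (i), and (ii) is a special case of (i). Assume (ii). Put $b'\triangleq b-s$ and consider the compact set

$$K\triangleq\{(t,c)\in[0;1]\times[a;b']\mid(t,c+st)\in\Gamma\}.$$

Fix a positive integer $n$. For $k=1,\dots,n$, put $I_k\triangleq[(k-1)/n;k/n]$. Let $K_k$ be the compact set of all $c$ such that $(t,c)\in K$ for some $t\in I_k$.

Call a sequence $a=d_0\le d_1\le\dots\le d_k\le b'$ a *$k$-chain* if, for every $i=1,\dots,k$,

$$d_{i-1}=d_i\quad\text{or}\quad[d_{i-1};d_i]\cap K_i=\varnothing .$$

Let $A_k$ be the set of last terms of $k$-chains. Then $a\in A_1\subset\dots\subset A_n$. Put $c_k\triangleq\sup A_k$, so that $c_1\le\dots\le c_n$.

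**Step 1: $b'\notin A_n$.** Suppose that an $n$-chain ends at $b'$. Take a nondecreasing function $\chi\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty;1/3]$ and to $1$ on $[2/3;\infty)$. Define

$$p(x)\triangleq a+\sum_{i=1}^n(d_i-d_{i-1})\chi(nx-i+1),\qquad f(x)\triangleq p(x)+sx .$$

Then $f(0)=a$ and $f(1)=b$. By (ii), there is $(t,y)\in\Gamma\cap M_s$. By the definition of $M_s$, we have $y=f(t)$, and $t$ is a limit of points at which $p'>0$. Therefore $t\in I_i$ for some $i$ with $d_{i-1}<d_i$, and $p(t)\in[d_{i-1};d_i]$. But $(t,p(t))\in K$, so $p(t)\in K_i$. This contradicts the definition of a chain.

**Step 2: $c_k\in K_k$ for every $k$.** Suppose not. Then $J\triangleq[c_k-\delta;c_k+\delta]\cap[a;b']$ misses $K_k$ for some $\delta>0$. Take a $k$-chain with $d_k\in J$. The interval $[d_{k-1};d_k]$ misses $K_k$, either by the definition of a chain or because it is a single point of $J$. Hence $[d_{k-1};\max J]$ also misses $K_k$, and so $\max J\in A_k$. However, either $\max J>c_k$, contrary to the definition of $c_k$, or $\max J=b'$, contrary to Step 1.

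**Step 3: passage to the limit.** Define $q_n(0)\triangleq c_1$ and $q_n(t)\triangleq c_k$ for $(k-1)/n<t\le k/n$. The function $q_n:[0;1]\to[a;b']$ is nondecreasing. By Step 2, each point of its graph is within $1/n$ of $K$. By Helly's selection theorem, a subsequence of $(q_n)$ converges at every point of $[0;1]$ to a nondecreasing function $q$. The graph of $q$ lies in $K$. Thus $\gamma(t)\triangleq q(t)+st$ is a profile whose graph lies in $\Gamma$. □

If only the value $f(z)$ is of interest, the criterion becomes explicit.

**Corollary 2.** *Let $s<b-a$, and let $W\subset\mathbb R$ be nonempty and closed. The following statements are equivalent:*

(i) *for all $(a,b)$-admissible data and all $\varepsilon>0$, some $z\in[u;V]+\varepsilon B$ and $\zeta\in\partial f(z)$ satisfy (1.2) and $\operatorname{dist}(f(z),W)<\varepsilon$;*

(ii) *the set $W$ satisfies*

$$\begin{cases}\operatorname{mes}(W\cap[a;b])\ge s&\text{if } s>0,\\ W\cap[a;b]\ne\varnothing&\text{if } s\le0\text{ and }a<b,\\ [b;a]\subset W&\text{if } b\le a.\end{cases}$$

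P r o o f. Statement (i) is equivalent to the existence of a profile with values in $W$. Indeed, such a profile yields (i) by Theorem 1(b). Conversely, apply (i) with $\varepsilon=1/n$ to the data of Theorem 2(ii). A subsequence of the resulting points converges to some $t\in[0;1]$, and then $(t,f(t))\in M_s$ and $f(t)\in W$. So Theorem 2 applies to $\Gamma=[0;1]\times W$. It remains to decide when a $W$-valued profile exists.

**Case $s>0$.** A $W$-valued profile is strictly increasing and takes values in $W\cap[a;b]$. Its inverse is $(1/s)$-Lipschitz and maps a subset of $W\cap[a;b]$ onto $[0;1]$. Hence $\operatorname{mes}(W\cap[a;b])\ge s$.

Conversely, assume this inequality and put $\varphi(y)\triangleq\operatorname{mes}(W\cap[a;y])$ for $y\in[a;b]$. This function is nondecreasing, $1$-Lipschitz, and constant on the closure of each component of $[a;b]\setminus W$. So it maps $W\cap[a;b]$ onto $[0;\varphi(b)]$. Choose $\gamma(t)\in W\cap[a;b]$ with $\varphi(\gamma(t))=st$. Then $\gamma(t')-\gamma(t)\ge s(t'-t)$ for $t<t'$, so $\gamma$ is a profile.

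**Case $s\le0$.** A profile takes every value $y$ with $\gamma(1)\le y\le\gamma(0)$. To see this, put $t_*\triangleq\sup\{t\mid\gamma(t)\ge y\}$. Since $\gamma(t)-st$ is nondecreasing, approaching $t_*$ from the left gives $\gamma(t_*)\ge y$. If $t_*<1$, approaching from the right gives $\gamma(t_*)\le y$. If $t_*=1$, the latter inequality holds by assumption.

If $b\le a$, every profile therefore takes all values in $[b;a]$, and the profile $a+(b-a)t$ takes no others. If $a<b$, every profile takes a value in $[a;b]$, since either $\gamma(0)\le b$ or the value $b$ is attained. Conversely, in this case each constant in $[a;b]$ is a profile. □

We now remove the error $\varepsilon$ from the localization of the value.

**Theorem 3.** *Let the data be $(a,b)$-admissible with $a<b$. Let $s\ge0$, and let $W\subset(a;b)$ be a measurable set with $\operatorname{mes}W>s$. Assume that at least one of the following conditions holds:*

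(a) *$W$ is open;*

(b) *$\mathbb X$ is an Asplund space, $\partial=\hat\partial$, and $f:\mathbb X\to\mathbb R$ is locally Lipschitz.*

*Then, for every $\varepsilon>0$, there are $z\in[u;V]+\varepsilon B$ and $\zeta\in\partial f(z)$ such that*

$$s<\inf_{v\in V}\zeta(v-u)\quad\text{and}\quad f(z)\in W .$$

P r o o f. **Case (a).** Choose a compact set $W_0\subset W$ with $\operatorname{mes}W_0>s$. Decrease $\varepsilon$ so that it is smaller than the distance from $W_0$ to $\mathbb R\setminus W$, and apply Corollary 2 to $W_0$.

**Case (b).** We use two classical facts (see [3, Ch. 2]). The first is Zahorski's lemma [19, Lemma 11]: if every point of an $F_\sigma$ set $E\subset\mathbb R$ is a density point of $E$, then some approximately continuous function $\rho_0:\mathbb R\to[0;1]$ is positive exactly on $E$. The second is that a bounded approximately continuous function is the derivative of its indefinite integral at every point.

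By the Lebesgue density theorem, there is an $F_\sigma$ set $E\subset W$ that has the same measure as $W$ and consists of density points of $W$. These are also density points of $E$. Take $\rho_0$ as above. For a sufficiently large $n$, the approximately continuous function $\rho\triangleq\min(1,n\rho_0)$ satisfies $\int_a^b\rho>s$, by monotone convergence. Put

$$\varphi(y)\triangleq\int_a^y\rho(r)\,dr,\qquad y\in\mathbb R .$$

This function is nondecreasing and everywhere differentiable, and $\varphi'=\rho$.

The function $\varphi\circ f$ is continuous, vanishes at $u$, and satisfies $\underline{\varphi\circ f}(V)\ge\varphi(b)>s$. Corollary 1 gives $z\in[u;V]+\varepsilon B$ and $\xi\in\hat\partial(\varphi\circ f)(z)$ with

$$\inf_{w\in C}\xi w>s\ge0 .$$

In particular, $\xi\ne0$. Put $\lambda\triangleq\rho(f(z))\in[0;1]$. Since $f$ is Lipschitz near $z$,

$$\varphi(f(x))-\varphi(f(z))=\lambda\big(f(x)-f(z)\big)+o(\|x-z\|).$$

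Thus $\xi\in\hat\partial(\lambda f)(z)$. As $\xi\ne0$, we conclude that $\lambda>0$, and so $f(z)\in E\subset W$. Finally, $\zeta\triangleq\xi/\lambda$ belongs to $\hat\partial f(z)$, and $\inf_{w\in C}\zeta w>s/\lambda\ge s$. □

**Remark 4.** In case (b), consider the levels in $(a;b)$ taken by $f$ at those points of $[u;V]+\varepsilon B$ where some Fréchet subgradient satisfies (1.2). These levels form a set of outer measure at least $b-a-s$. Otherwise its complement in $(a;b)$ would contain a measurable set of measure greater than $s$.

**Remark 5.** The threshold $s$ cannot be lowered: the conclusion of Theorem 3 can fail for any measurable $W\subset(a;b)$ with $\operatorname{mes}W<s$. Take an open set $O$ with $W\subset O\subset(a;b)$ and $\operatorname{mes}O<s$. Put

$$\psi(y)\triangleq\int_a^y\big(s^{-1}\mathbf 1_O(r)+k\big)\,dr,$$

where $k>0$ is chosen so that $\psi(b)=1$. Then $f\triangleq\psi^{-1}$ is Lipschitz on $\mathbb R$, $f(0)=a$, and $f(1)=b$. Near each point $z$ with $f(z)\in W$, this function is affine with slope less than $s$.

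**Remark 6.** In case (b), the Lipschitz property cannot be replaced by continuity. Let $f$ be the Cantor function, extended to $\mathbb R$ by constants, and let $W$ be the set of irrational numbers in $(0;1)$. If $f(z)\in W$, then $z$ belongs to the Cantor set and has infinitely many ternary digits equal to $2$. For each such digit, in position $n$, we have $f(z-2\cdot3^{-n})=f(z)-2^{-n}$. Hence $\hat\partial f(z)=\varnothing$, although $W$ has full measure in $(0;1)$.

## 5. Subdifferentials of an upper limit on an Asplund space

Let $f_\theta:\mathbb X\to\mathbb R$, $\theta\ge0$, be continuous functions. Put $f_{\sup}\triangleq\limsup_{\theta\uparrow\infty}f_\theta$, and let $F(x)\triangleq\underline{f_{\sup}}(\{x\})$ be its lower semicontinuous envelope. Fix a point $\check x$ at which $F$ is finite. For $\delta>0$, let $Z_\delta$ be the union of the sets $\hat\partial f_\theta(z)$ over all $(\theta,z)$ with

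$$\theta>1/\delta,\qquad z\in\check x+\delta B,\qquad|f_\theta(z)-F(\check x)|<\delta .$$

For reflexive spaces, where the weak$^*$ and norm closures of a convex set coincide, the next statement is [10, Proposition 2]. That result refines [12, Theorem 6.1(a)]. As in [10], we test the subgradient in one direction at a time. Theorem 1 requires only $f(u)\le a$, so no lower bound for $f_\theta$ at the initial point is needed.

**Proposition 2.** *If $\mathbb X$ is an Asplund space, then, for every $\delta>0$, the set $\hat\partial F(\check x)$ is contained in the weak$^*$ closed convex hull of $Z_\delta$.*

P r o o f. Let $\xi\in\hat\partial F(\check x)$, $w\in\mathbb X$, and $\varkappa>0$. Choose $h>0$ so small that

$$h\big(\|w\|+|\xi w|+4\varkappa\big)<\delta/2\quad\text{and}\quad F(\check x+hw)>b\triangleq F(\check x)+h(\xi w-\varkappa).$$

Put $a\triangleq F(\check x)+h\varkappa$ and $s\triangleq h(\xi w-3\varkappa)$, so that $s<b-a$.

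We have $f_{\sup}>b$ near $\check x+hw$, and $f_{\sup}<a$ at points arbitrarily close to $\check x$. Hence there is $u\in\check x+(\delta/4)B$ with $f_{\sup}(u)<a$ and $f_{\sup}(u+hw)>b$. Then $f_\theta(u)<a$ for all large $\theta$, and $f_\theta(u+hw)>b$ for some arbitrarily large $\theta$. Fix $\theta>1/\delta$ for which both inequalities hold.

Apply Theorem 1(b) to $f_\theta$ with $V=\{u+hw\}$, $\gamma(t)=a+st$, and $\varepsilon=\delta/4$. We obtain $z$ and $\zeta\in\hat\partial f_\theta(z)$ such that $\zeta w>\xi w-3\varkappa$ and

$$\|z-\check x\|\le\delta/2+h\|w\|<\delta,\qquad|f_\theta(z)-F(\check x)|<h\varkappa+|s|+\delta/4<\delta .$$

So $\zeta\in Z_\delta$. Since $\varkappa$ and $w$ were arbitrary, $\xi w\le\sup_{\zeta\in Z_\delta}\zeta w$ for all $w\in\mathbb X$. The separation theorem in the weak$^*$ topology completes the proof. □

**Remark 7.** The norm closure does not suffice in a general Asplund space. On $c_0$, let $f_\theta(x)$ be the coordinate of $x$ with index $\lfloor\theta\rfloor+1$. Then $F\equiv0$, whereas every convex combination of elements of $Z_\delta$ has norm $1$ in $\ell_1$.

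## REFERENCES

1. Aussel D., Corvellec J.-N., Lassonde M. Nonsmooth constrained optimization and multidirectional mean value inequalities. *SIAM J. Optim.*, 1999. Vol. 9, No. 3. P. 690–706.
2. Borwein J. M., Zhu Q. J. *Techniques of Variational Analysis.* New York: Springer, 2005.
3. Bruckner A. M. *Differentiation of Real Functions.* Lecture Notes in Math., Vol. 659. Berlin: Springer, 1978.
4. Clarke F. H., Ledyaev Yu. S. Mean value inequalities in Hilbert space. *Trans. Amer. Math. Soc.*, 1994. Vol. 344, No. 1. P. 307–324.
5. Ekeland I. On the variational principle. *J. Math. Anal. Appl.*, 1974. Vol. 47. P. 324–353.
6. Fabian M. Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. *Acta Univ. Carolin. Math. Phys.*, 1989. Vol. 30, No. 2. P. 51–56.
7. Hamamdjiev M., Ivanov M. New multidirectional mean value inequality. *J. Convex Anal.*, 2018. Vol. 25, No. 4. P. 1279–1290. arXiv:1701.01478.
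8. Hamamdjiev M., Ivanov M., Zlateva N. *A Primal Approach to the Clarke–Ledyaev Inequality.* Preprint, 2024. arXiv:2412.15640.
9. Haydon R. A counterexample to several questions about scattered compact spaces. *Bull. London Math. Soc.*, 1990. Vol. 22. P. 261–268.
10. Khlopin D. V. On two-sided unidirectional mean value inequality in a Fréchet smooth space. *Ural Math. J.*, 2023. Vol. 9, No. 2. P. 132–140. DOI: 10.15826/umj.2023.2.011
11. Kipka R., Ledyaev Yu. S. A generalized multidirectional mean value inequality and dynamic optimization. *Optimization*, 2019. Vol. 68, No. 7. P. 1365–1389.
12. Ledyaev Yu. S., Treiman J. S. Sub- and supergradients of envelopes, semicontinuous closures, and limits of sequences of functions. *Russian Math. Surveys*, 2012. Vol. 67, No. 2. P. 345–373.
13. Ledyaev Yu. S., Zhu Q. J. Multidirectional mean value inequalities and weak monotonicity. *J. London Math. Soc.*, 2005. Vol. 71, No. 1. P. 187–202.
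14. Mordukhovich B. S. *Variational Analysis and Generalized Differentiation I: Basic Theory.* Berlin: Springer, 2006.
15. Phelps R. R. *Convex Functions, Monotone Operators and Differentiability.* 2nd ed. Lecture Notes in Math., Vol. 1364. Berlin: Springer, 1993.
16. Subbotin A. I. On a property of the subdifferential. *Math. USSR-Sb.*, 1993. Vol. 74, No. 1. P. 63–78.
17. Trang N. T. Q. A note on an approximate mean value theorem for Fréchet subgradients. *Nonlinear Anal.*, 2012. Vol. 75, No. 1. P. 380–383.
18. Zagrodny D. Approximate mean value theorem for upper subderivatives. *Nonlinear Anal.*, 1988. Vol. 12. P. 1413–1428.
19. Zahorski Z. Sur la première dérivée. *Trans. Amer. Math. Soc.*, 1950. Vol. 69. P. 1–54.
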